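# Near-Optimal Many-to-Many Matching via Rounded Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity controlled optimal transport (SCOTM) models many-to-many matching by minimizing a $q$-entropy regularized transport cost under a budget on the non-zero entries of every row and column. The guarantee stated for it so far is asymptotic first-order optimality, in a sense that we show may hold at no feasible plan. This paper replaces it by a guarantee that is both local and global, under the same conditions on the marginals. A deterministic algorithm returns a plan that meets all marginals and budgets exactly and is approximately stationary, in time polynomial in the input length and the inverse relative accuracy. With exact convex subproblems, it stops at a local minimizer. Its objective is within $4\lambda\Lambda$ of the global optimum, up to the tolerance, where $\Lambda$ is an explicit scale of the objective and $\lambda$ is inversely proportional to the budgets. Improving this error by more than an absolute constant factor is NP-hard, even for uniform marginals.

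## I. Introduction

Matching problems such as course allocation and protein network alignment allow each point several partners, up to a budget. Optimal transport (OT) is a natural model for them, since the support of a transport plan can be read as a matching. Liu, Bao, Yamada, Huang, Zheng and Qian [1] developed this view into SCOTM. Their model bounds the support of each row and column, and uses the deformed $q$-entropy [2] to encourage full use of the budgets.

The main theorem of [1] concerns a penalty algorithm. It asserts that the iterates have a limit point, and that every limit point is feasible and first-order optimal. It gives no iteration bound, and feasibility is reached only in the limit. There is also a difficulty with the statement itself: its optimality condition is so strong that simple instances have no plan satisfying it. This leaves open what can be guaranteed for SCOTM.

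We answer this question by rounding a convex relaxation and then descending along cycles. The contributions are the following.

1. We show that the condition of [1] cannot be attained in general, and we characterize the local minimizers of SCOTM by a single convex transport problem.
2. We give an algorithm with exactly feasible iterates. It reaches approximate stationarity in polynomial time and, with exact subproblems, a local minimizer in finitely many steps.
3. We bound the gap between its output and the *global* optimum, for arbitrary costs and all regularization parameters. For comparable point masses and budgets $\rho$, the gap is an $O(1/\rho)$ fraction of the scale of the objective.
4. We prove that this bound is optimal up to an absolute constant unless P = NP.

To our knowledge, this is the first approximation guarantee for regularized transport with exact marginals and budgets on both sides.

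Section II reviews the model and earlier work. Section III presents the algorithm and the theorems. The proofs are in the appendix.

## II. Preliminary and Related Work

### A. Notation

The marginals $a\in\mathbb R^m$ and $b\in\mathbb R^n$ are probability vectors with positive entries. The set $\Pi$ consists of the non-negative matrices with row sums $a$ and column sums $b$, which we call plans. The numbers of non-zero entries in row $i$ and column $j$ of $T$ are $d_i(T)$ and $d'_j(T)$. We write $[x]_+=\max\{x,0\}$, and logarithms are natural. Statements about running time assume rational data.

### B. Many-to-many Matching

Given integer budgets $\rho^s\le n$ and $\rho^t\le m$, let
$$\mathcal D=\{T\in\Pi:\ d_i(T)\le\rho^s,\ d'_j(T)\le\rho^t\ \text{ for all } i,j\}.$$
For real costs $c_{ij}$, a weight $\gamma\ge0$ and $q\in[0,1]$, SCOTM is the problem
$$G^\star=\min_{T\in\mathcal D}G(T),\qquad G=\ell+\gamma\Phi,\quad \ell(T)=\sum_{ij}c_{ij}T_{ij},\quad \Phi(T)=\sum_{ij}\varphi(T_{ij}).\tag{1}$$
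Here $-\Phi$ is the deformed $q$-entropy:
$$\varphi(t)=\frac{t^{2-q}}{(1-q)(2-q)}-\frac t{1-q}\quad(q<1),\qquad \varphi(t)=t\log t-t\quad(q=1).$$
The case $q=1$ is excluded in [1] but allowed here.

The convergence theorem of [1] asserts that the penalty iterates have a limit point $\hat T\in\mathcal D$ such that
$$\langle\nabla G(\hat T),\,T'-\hat T\rangle\ge0\tag{2}$$
for every $T'\in\mathcal D$.

### C. Optimal Transport and Its Variants

**Regularized OT.** Quadratic regularization [3] and the deformed $q$-entropy [2] produce sparse plans, but they enforce no budget.

**Sparsity-constrained OT.** Liu, Puigcerver and Blondel [4] bound the support of each column and solve a convex dual relaxation. Manupriya et al. [5] prove approximation ratios for greedy algorithms under a column budget or a total budget. Their marginals are penalized rather than enforced. Neither work treats budgets on both sides.

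### D. Further Related Work

**Stationarity under cardinality constraints.** Penalty decomposition [6], [7] and augmented Lagrangian methods [8] give stationarity of limit points, in senses generally weaker than Bouligand (B-) stationarity. Birgin and Martínez [9] obtain B-stationary limit points for budgets on disjoint blocks, assuming Lipschitz gradients and a linear independence condition. In (1) the blocks overlap, and $\nabla\Phi$ is not Lipschitz for $q>0$.

Hu et al. [10] reach B-stationarity almost surely for linear and quadratic programs with complementarity constraints, by sampling among possibly exponentially many branches. They also note that B-stationarity equals local minimality for convex objectives. These convergence results do not bound the global error.

**Tools.** We use the following known ideas:

- the perspective relaxation [11], with a counting argument of Shapley–Folkman type [12];
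- the resampling threshold of Fearnhead and Clifford [13];
- rounding with sorted prefix constraints, as in [14], [15];
- shrinking a matrix and refilling its marginals [16], where we replace the dense correction by a rotated north-west corner plan, in the spirit of systematic sampling [17];
- the decomposition of circulations into cycles [18].

## III. Methodology

We first identify the parameter that governs (1). We then describe the algorithm and state its guarantee.

### A. Problem Formulation

Let $\kappa^s$ be the least integer $k\ge2$ such that any $k-1$ entries of $b$ sum to at least $\|a\|_\infty$. Define $\kappa^t$ by exchanging $a$ and $b$. Put
$$\kappa=\max\{\kappa^s,\kappa^t\},\qquad \lambda=\max\Big\{\frac{\kappa^s}{\rho^s},\frac{\kappa^t}{\rho^t}\Big\},\qquad \eta=\min\{1,4\lambda\}.$$
We call $\lambda$ the *load*. The conditions under which [1] shows that $\mathcal D$ is non-empty say exactly that $\lambda\le1$, and we assume this throughout.

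Condition (2) cannot serve as the goal of an algorithm.

**Proposition III.1.** *Let $m=n$, let $a$ and $b$ be uniform, and let $q<1$. If $\hat T\in\mathcal D$ satisfies (2) for all $T'\in\mathcal D$, then $\hat T$ minimizes $G$ over all of $\Pi$. In particular, no such plan exists when $c=0$, $\gamma>0$ and $2\le\rho^s=\rho^t<n$.*

The convergence theorem of [1] therefore fails as printed. What can be attained rests on the following geometric fact.

**Theorem III.2.** *For every $X\in\Pi$, the plan $(1-\eta)X+\eta\,ab^\top$ is a convex combination of plans in $\mathcal D$.*

For a linear objective, the budgets thus cost at most a $4\lambda$ fraction of
$$D=\ell(ab^\top)-\min_\Pi\ell,$$
the advantage of OT over the independent coupling. To include the regularizer, we measure errors on the scale
$$\Lambda=D+\gamma\,\sigma^{1-q}(6+\log\kappa),\tag{3}$$
where
$$\zeta=\min\{1,7\lambda\},\qquad \sigma=\zeta\max\{\|a\|_\infty,\|b\|_\infty\}\le1.$$
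In particular, $\Lambda\le\max c-\min c+\gamma(6+\log\kappa)$.

**Example III.3.** For uniform marginals, $\kappa^s=\lceil n/m\rceil+1$ and $\kappa^t=\lceil m/n\rceil+1$. With uniform marginals, the three pairs of protein networks in [1] have $\kappa\le4$. The budget $512$ used there gives $4\lambda\le1/32$.

### B. Optimization

By transposing if necessary, assume $\rho^s\le\rho^t$. For a set $S$ of index pairs, let $\operatorname{Solve}(S,\delta)$ return a plan that minimizes $G$ to within $\delta$ among the plans supported in $S$. This is a convex transport problem.

---

**Algorithm 1.** Rounding and cycle descent for (1).

**Input:** a tolerance $\varepsilon\ge0$.

1. Solve the relaxation (4) to within $\varepsilon$ and extract a plan $X$ (Lemma 1).
2. If $\lambda\ge1/4$, set $Y=0$. Otherwise thin the rows of $X$ and then the columns, obtaining $Y$ (Lemmas 2 and 4).
3. Set $T^{(0)}=(1-\eta)Y+R$, where $R$ restores the marginals (Lemmas 3 and 4).
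4. For $k=0,1,\dots$:
   - Compute $T'=\operatorname{Solve}(E(T^{(k)}),\varepsilon/2)$.
   - If $G(T')\ge G(T^{(k)})-\varepsilon/2$, **return** $\hat T=T^{(k)}$.
   - Decompose $T'-T^{(k)}$ into cycles (Lemma 5), and choose the cycle $\Delta$ that minimizes $G(T^{(k)}+\Delta)$.
   - Set $T^{(k+1)}=\operatorname{Solve}\big(\operatorname{supp}(T^{(k)}+\Delta),\,\varepsilon/(4mn)\big)$.

---

**Relaxing the budgets.** Step 1 solves the convex problem
$$\begin{aligned}G^{\rm rel}=\min_{T\in\Pi,\,Z}\ &\ell(T)+\gamma\sum_{ij}Z_{ij}\,\varphi(T_{ij}/Z_{ij})\\ \text{s.t. }\ &T_{ij}\le Z_{ij}\le1,\quad \sum_jZ_{ij}\le\rho^s,\quad\sum_iZ_{ij}\le\rho^t,\end{aligned}\tag{4}$$
where terms with $Z_{ij}=0$ vanish. Taking $Z$ to be the indicator of a feasible support shows that $G^{\rm rel}\le G^\star$. The extracted plan $X$ may exceed some budgets greatly, but its average excess is small.

**Thinning.** In each overfull row, the entries below a threshold are rounded to zero or to that threshold. This preserves the row sums and perturbs the column sums only slightly. The columns are then treated in the same way. Both passes are guided by the potential
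$$W(Y)=(1-\eta)G(Y)+\frac1\eta\sum_{ij}c_{ij}r_ir'_j+\gamma\sum_ir_i\,\varphi'(\zeta a_i),\tag{5}$$
where $r=a-(1-\eta)Y\mathbf 1$ and $r'=b-(1-\eta)Y^\top\mathbf 1$. The last two terms anticipate the cost of Step 3. Each pass fixes either $r$ or $r'$, so these terms are affine during a pass.

**Restoring the marginals.** The residuals $r$ and $r'$ are laid out as two partitions of a circle. Their overlaps form a sparse matrix $R$, and we choose the best relative rotation.

**Descending along cycles.** Call a row or column of $T\in\mathcal D$ *unsaturated* if it has fewer non-zero entries than its budget. Let
$$E(T)=\operatorname{supp}(T)\cup\{(i,j):\text{ row $i$ and column $j$ are both unsaturated}\},$$
and let $\mathcal F(T)$ be the polytope of plans supported in $E(T)$. A plan in $\mathcal F(T)$ may violate the budgets. However, a simple cycle adds at most one entry to each row and column, so moving toward such a plan along one cycle is always feasible.

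**Convergence analysis.** We use the following replacement for (2).

**Definition III.4.** A plan $T\in\mathcal D$ is *$\varepsilon$-stationary* if $G(T)\le G(T')+\varepsilon$ for every $T'\in\mathcal F(T)$.

**Proposition III.5.** *A plan $\hat T\in\mathcal D$ is $0$-stationary if and only if it is a local minimizer of (1). For $q<1$, this is also equivalent to B-stationarity, that is, to (2) for every $T'$ such that the segment $[\hat T,T']$ lies in $\mathcal D$.*

*If $q<1$ and $\hat T$ is $\varepsilon$-stationary with $0<\varepsilon\le1$, then*
$$\langle\nabla G(\hat T),T'-\hat T\rangle\ge-\Big(1+\frac{2\gamma}{1-q}\Big)\varepsilon^{\frac{1-q}{2-q}}\qquad\text{for all }T'\in\mathcal F(\hat T).$$

The next theorem is our main result.

**Theorem III.6.** *Let $\lambda\le1$, $\gamma\ge0$ and $q\in[0,1]$, and let the costs be arbitrary. Algorithm 1 has the following properties.*

1. *Every iterate $T^{(k)}$, including the output, lies in $\mathcal D$ and satisfies*
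$$G(T^{(k)})\le G^{\rm rel}+4\lambda\Lambda+\varepsilon\le G^\star+4\lambda\Lambda+\varepsilon.\tag{6}$$
2. *For $\varepsilon>0$, it returns an $\varepsilon$-stationary plan after $O(mn(1+\lambda\Lambda/\varepsilon))$ iterations. Its running time is polynomial in the input length and $\Lambda/\varepsilon$.*
3. *For $\varepsilon=0$, with exact subproblem solutions, it returns a local minimizer of (1) after finitely many iterations.*

**Remark.** Suppose that $\gamma=0$ and that $-c$ is a non-negative preference matrix. Steps 1–3 then run exactly in polynomial time. By (6), they collect at least a $1-4\lambda$ fraction of the best utility attainable *without* budgets.

**Tightness.** Taking $\varepsilon$ of order $\lambda\Lambda$ gives error $O(\lambda\Lambda)$ in polynomial time. This order is optimal throughout the range of loads.

**Theorem III.7.** *There is an absolute constant $c_0>0$ with the following property. Fix $\gamma\ge0$, $q\in[0,1]$, and integers $\rho\ge5$ and $1\le h<\rho$. On instances with $\rho^s=\rho^t=\rho$ and*
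$$\frac{5h}{6\rho}\le\lambda\le\min\Big\{1,\frac{3h}{\rho}\Big\},$$
*it is NP-hard to find a plan $T$ with $G(T)\le G^\star+c_0\lambda\Lambda$ and at most $(1+c_0)\rho$ non-zero entries in each row and column. For $h=1$, this holds with uniform marginals.*

## Conclusion

SCOTM admits exactly feasible local minimizers whose global error is at most $4\lambda\Lambda$, and approximately stationary plans of this quality can be found in polynomial time. The worst-case error attainable in polynomial time is $\Theta(\lambda\Lambda)$ unless P = NP.

These results have limits. They concern Algorithm 1, whose steps are costlier than those of the penalty algorithm, and we report no experiments. The bound (6) is informative mainly when $\lambda<1/4$. The hard instances are dominated by the linear cost, so the entropy term of $\Lambda$ may be improvable. We do not know whether an exact local minimizer can be found in polynomially many steps.

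## References

[1] W. Liu, H. Bao, M. Yamada, Z. Huang, N. Zheng, and H. Qian, "Many-to-many matching via sparsity controlled optimal transport," arXiv:2503.24204, 2025.

[2] H. Bao and S. Sakaue, "Sparse regularized optimal transport with deformed $q$-entropy," *Entropy*, 2022.

[3] M. Blondel, V. Seguy, and A. Rolet, "Smooth and sparse optimal transport," *AISTATS*, 2018.

[4] T. Liu, J. Puigcerver, and M. Blondel, "Sparsity-constrained optimal transport," *ICLR*, 2023.

[5] P. Manupriya, P. Jawanpuria, K. S. Gurumoorthy, S. Jagarlapudi, and B. Mishra, "Submodular framework for structured-sparse optimal transport," *ICML*, 2024.

[6] Z. Lu and Y. Zhang, "Sparse approximation via penalty decomposition methods," *SIAM J. Optim.*, 2013.

[7] M. Lapucci, T. Levato, and M. Sciandrone, "Convergent inexact penalty decomposition methods for cardinality-constrained problems," *J. Optim. Theory Appl.*, 2021.

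[8] X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth, "An augmented Lagrangian method for optimization problems with structured geometric constraints," *Math. Program.*, 2023.

[9] E. G. Birgin and J. M. Martínez, "Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity," arXiv:2611.08404, 2026.

[10] Z. Hu, X. Liu, S. Zeng, and J. Zhang, "Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints," arXiv:2609.29888, 2026.

[11] A. Frangioni and C. Gentile, "Perspective cuts for a class of convex 0–1 mixed integer programs," *Math. Program.*, 2006.

[12] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, 1976.

[13] P. Fearnhead and P. Clifford, "On-line inference for hidden Markov models via particle filters," *J. R. Stat. Soc. B*, 2003.

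[14] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

[15] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom, "Designing random allocation mechanisms: Theory and applications," *Amer. Econ. Rev.*, 2013.

[16] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *NeurIPS*, 2017.

[17] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[18] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*. Prentice Hall, 1993.

[19] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[20] M. Chlebík and J. Chlebíková, "Complexity of approximating bounded variants of optimization problems," *Theoret. Comput. Sci.*, 2006.

## Appendix

### A. Elementary Facts

The function $\varphi$ is strictly convex with $\varphi(0)=0$, so $\varphi(yt)\le y\varphi(t)$ for $y\in[0,1]$. Since $\varphi''(t)=t^{-q}$, the derivative $\varphi'$ is increasing and concave on $(0,\infty)$.

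Put $\psi(t)=\varphi(t)/t$. Then $\psi'(t)=t^{-q}/(2-q)$ and $\varphi'=\psi+t\psi'$. Hence, for $0<s\le t$,
$$0\le\psi(t)-\psi(s)\le t^{1-q}\log(t/s),\qquad \varphi'(t)\le\psi(t)+t^{1-q}.\tag{7}$$
Suppose that $0\le t_j\le z_j$, $\sum_jt_j=\alpha>0$ and $\sum_jz_j\le\rho$. Jensen's inequality and the monotonicity of $\psi$ give
$$\sum_jz_j\varphi(t_j/z_j)\ge\alpha\,\psi(\alpha/\rho).\tag{8}$$

Averaging over the subsets in the definitions of $\kappa^s$ and $\kappa^t$ gives
$$n\|a\|_\infty\le\kappa^s-1,\qquad m\|b\|_\infty\le\kappa^t-1.\tag{9}$$
As $\rho^t\le m$, this implies $\|b\|_\infty\le\lambda$.

Call column $j$ *light* if $b_j<\|a\|_\infty/\kappa^s$, and row $i$ light if $a_i<\|b\|_\infty/\kappa^t$. There are at most $\kappa^s-2$ light columns, since any $\kappa^s-1$ of them would have total mass below $\|a\|_\infty$. Likewise, there are at most $\kappa^t-2$ light rows.

### B. Proof of Proposition III.1

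Every permutation matrix divided by $n$ lies in $\mathcal D$. By Birkhoff's theorem, the convex hull of these matrices is $\Pi$. Inequality (2) is affine in $T'$, so it holds on all of $\Pi$. By convexity, $\hat T$ then minimizes $G$ over $\Pi$.

If $c=0$ and $\gamma>0$, strict convexity shows that the unique minimizer has all entries equal to $1/n^2$. This plan is not in $\mathcal D$. ∎

### C. The Relaxation

Define the *overload* of a plan by
$$\omega(X)=\sum_ia_i\Big[\frac{d_i(X)}{\rho^s}-1\Big]_++\sum_jb_j\Big[\frac{d'_j(X)}{\rho^t}-1\Big]_+.$$

**Lemma 1.** *From a feasible pair $(T,Z)$ of (4) with value $F$, one linear program yields $X\in\Pi$ with $G(X)\le F$ and $\omega(X)\le4\lambda$.*

*Proof.* On $\operatorname{supp}(T)$, put $w_{ij}=T_{ij}/Z_{ij}$. Minimize $\sum y_{ij}\big(c_{ij}w_{ij}+\gamma\varphi(w_{ij})\big)$ over $y\in[0,1]^{\operatorname{supp}(T)}$, subject to
$$\sum_jw_{ij}y_{ij}=a_i,\quad\sum_jy_{ij}\le\rho^s,\quad\sum_iw_{ij}y_{ij}=b_j,\quad\sum_iy_{ij}\le\rho^t.$$
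The restriction of $Z$ is feasible and has value $F$. Take an optimal vertex $y$ and set $X_{ij}=w_{ij}y_{ij}$, with $X_{ij}=0$ off the support. Then $X\in\Pi$, and $\varphi(wy)\le y\varphi(w)$ gives $G(X)\le F$.

Since $y$ is a vertex, the coefficient vectors of its fractional variables in the displayed constraints are linearly independent. Choose a nonsingular square submatrix containing all these variables, and a non-zero term of its determinant. This assigns each fractional variable to a distinct constraint in which it occurs. Thus each fractional entry is assigned to its own row or column, and each row or column receives at most two entries.

Let $f_i$ be the number of fractional entries in row $i$. At most $\rho^s$ variables of that row equal one, so $d_i(X)\le\rho^s+f_i$. Counting separately the entries assigned to rows and to columns, and using (9),
$$\sum_ia_if_i\le2\sum_ia_i+2n\|a\|_\infty\le2\kappa^s.$$
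The first sum in $\omega(X)$ is therefore at most $2\lambda$. The second is bounded symmetrically. ∎

### D. Rounding and the Proof of Theorem III.2

**Lemma 2 (thinning).** *Let $X\ge0$ have row sums $\alpha_i$. Let $k\ge1$ be an integer, let $J$ be a set of columns, and put $\tau=\max_i\alpha_i/k$. Let $A$ be an affine function on the matrices with row sums $\alpha_i$. One linear program yields $Y\ge0$ with $\operatorname{supp}(Y)\subseteq\operatorname{supp}(X)$ such that:*

1. *$Y$ has row sums $\alpha_i$, and $d_i(Y)\le k+|J|$ for all $i$.*
2. *The columns in $J$ are unchanged, and every other column sum changes by at most $\tau$.*
3. $\displaystyle A(Y)+\gamma\Phi(Y)\le A(X)+\gamma\Phi(X)+\gamma\tau^{1-q}\sum_i\frac{\alpha_i}{k}\,[d_i(X)-k]_+.$

*Proof.* Let $P_i=\{j\notin J:X_{ij}>0\}$. Rows with $|P_i|\le k$ are left unchanged. For each other row, continuity gives $t_i>0$ with
$$\sum_{j\in P_i}\min\{1,X_{ij}/t_i\}=k.$$
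This threshold can be found by sorting, and $t_i\le\alpha_i/k$. Number these rows so that $t_1\ge t_2\ge\cdots$.

Let $L$ consist of the pairs $(i,j)$ in these rows with $j\in P_i$ and $X_{ij}<t_i$. Put $x_{ij}=X_{ij}/t_i$ on $L$. All sums of $x$ or $y$ below run over pairs in $L$. The choice of $t_i$ gives
$$\sum_j(1-x_{ij})=|P_i|-k,\tag{10}$$
so $\sum_jx_{ij}$ is an integer.

Consider the polytope of all $y\in[0,1]^L$ such that, for all $i$, $j$ and $p$,
$$\sum_jy_{ij}=\sum_jx_{ij},\qquad\Big\lfloor\sum_{i\le p}x_{ij}\Big\rfloor\le\sum_{i\le p}y_{ij}\le\Big\lceil\sum_{i\le p}x_{ij}\Big\rceil.$$
It contains $x$. The rows form one laminar family, and the column prefixes form another. The incidence matrix of a union of two laminar families is totally unimodular [19, Theorem 41.11]. Hence all vertices are integral.

Let $Y(y)$ equal $t_iy_{ij}$ on $L$ and $X_{ij}$ elsewhere. Choose a vertex $y$ minimizing the affine function
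$$A(Y(y))+\gamma\sum_{(i,j)\in L}y_{ij}\varphi(t_i)+\gamma\sum_{(i,j)\notin L}\varphi(X_{ij}),\tag{11}$$
and set $Y=Y(y)$. The row sums are preserved. By (10), exactly $|P_i|-k$ entries of each modified row become zero. This proves claim 1.

For claim 2, put $S_p=\sum_{i\le p}(y_{ij}-x_{ij})$, so that $|S_p|\le1$. Append a zero to the sequence of thresholds. By summation by parts, the sum of column $j$ changes by $\sum_p(t_p-t_{p+1})S_p$. This has absolute value at most $t_1\le\tau$.

At an integral point, (11) equals $A(Y)+\gamma\Phi(Y)$. At $x$, it exceeds $A(X)+\gamma\Phi(X)$ by $\gamma$ times
$$\sum_LX_{ij}\big(\psi(t_i)-\psi(X_{ij})\big)\le\tau^{1-q}\sum_LX_{ij}\log\frac{t_i}{X_{ij}}\le\tau^{1-q}\sum_L(t_i-X_{ij}).$$
By (10), the last sum is $\sum_it_i(|P_i|-k)$, taken over the modified rows. Claim 3 follows. ∎

**Lemma 3 (rotation).** *Let $r$ and $r'$ be positive vectors, each with sum $\eta$, and let $g$ be any matrix. In polynomial time one can find $R\ge0$ with row sums $r$, column sums $r'$, and*
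$$\langle g,R\rangle\le\frac1\eta\sum_{ij}g_{ij}r_ir'_j.$$
*If any $p$ entries of $r'$ sum to at least $\|r\|_\infty$, then every row of $R$ has at most $p+1$ non-zero entries. The symmetric statement holds for columns.*

*Proof.* Partition a circle of length $\eta$ into arcs $I_i$ of lengths $r_i$, and also into arcs $I'_j$ of lengths $r'_j$. Let $R_{ij}(u)$ be the length of $I_i\cap(I'_j+u)$. Every $R(u)$ has the required marginals, and its average over $u$ is $rr'^\top/\eta$.

The function $\langle g,R(u)\rangle$ is continuous on the circle. It is affine between the at most $mn$ rotations at which endpoints of the two partitions meet. One of these rotations therefore attains its minimum, which is at most its average.

Suppose that $I_i$ meets at least $p+2$ arcs in positive length. Then it contains $p$ whole arcs and a further piece of positive length. Its length would exceed $\|r\|_\infty$, a contradiction. ∎

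**Lemma 4 (rounding).** *Put $B=\ell(ab^\top)+\gamma\sum_ia_i\varphi'(\zeta a_i)$. For every $X\in\Pi$, Steps 2 and 3 produce $T\in\mathcal D$ with*
$$G(T)\le(1-\eta)G(X)+\eta B+\gamma\sigma^{1-q}\big(6\lambda+\omega(X)\big).$$

*Proof.* Assume first that $\lambda<1/4$, so that $\eta=4\lambda$. Put
$$k^s=\rho^s-3\kappa^s,\qquad k^t=\rho^t-3\kappa^t,\qquad\beta=\frac{1-2\lambda}{(1-3\lambda)^2}.$$
Then $k^s\ge(1-3\lambda)\rho^s>0$, and similarly for $k^t$. Moreover,
$$\frac1{1-3\lambda}\le\beta\le8,\qquad(1-\eta)\beta\le1,\tag{12}$$
where the last inequality follows from $(1-4\lambda)(1-2\lambda)=(1-3\lambda)^2-\lambda^2$.

*The two passes.* The function $A=W/(1-\eta)-\gamma\Phi$ is affine when the row sums are fixed, and also when the column sums are fixed.

Apply Lemma 2 to $X$ with this $A$, with $k=k^s$, and with $J$ the set of light columns. Call the result $Y'$ and its column sums $b'$. Light columns are unchanged, and all other columns satisfy $\|a\|_\infty\le\kappa^sb_j$. Hence
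$$|b'_j-b_j|\le\frac{\lambda}{1-3\lambda}\,b_j\le\beta\lambda b_j.$$
In particular, $b'_j\le\frac{1-2\lambda}{1-3\lambda}b_j$. We therefore have
$$\frac{a_i}{k^s}\le\frac{\beta a_i}{\rho^s},\qquad\frac{b'_j}{k^t}\le\frac{\beta b_j}{\rho^t}.\tag{13}$$

Next apply the transposed lemma to $Y'$, with the same $A$, with $k=k^t$, and with the light rows kept fixed. The result $Y$ has column sums $b'$. The sum of a row that is not light changes by at most $\beta\|b\|_\infty/\rho^t\le\beta\lambda a_i$.

The total mass of $Y$ is one. By (12), its residuals thus satisfy
$$3\lambda a_i\le r_i\le5\lambda a_i,\qquad3\lambda b_j\le r'_j\le5\lambda b_j,\qquad\sum_ir_i=\sum_jr'_j=\eta.\tag{14}$$

*The potential.* Since $\kappa^s,\kappa^t\ge2$, both $1/\rho^s$ and $1/\rho^t$ are at most $\lambda/2$. By (12) and (13), in both passes
$$\tau\le4\lambda\max\{\|a\|_\infty,\|b\|_\infty\}\le\sigma.$$
By claim 3 of Lemma 2, (12) and (13), the first pass increases $W$ by at most
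$$\gamma\sigma^{1-q}\sum_i\frac{a_i}{\rho^s}[d_i(X)-\rho^s+3\kappa^s]_+\le\gamma\sigma^{1-q}\Big(3\lambda+\sum_ia_i\Big[\frac{d_i(X)}{\rho^s}-1\Big]_+\Big).$$
The corresponding column bound holds for the second pass, because $d'_j(Y')\le d'_j(X)$. The residuals of $X$ are $\eta a$ and $\eta b$, so $W(X)=(1-\eta)G(X)+\eta B$. Consequently,
$$W(Y)\le(1-\eta)G(X)+\eta B+\gamma\sigma^{1-q}(6\lambda+\omega(X)).\tag{15}$$

If instead $\lambda\ge1/4$, then $\eta=\zeta=1$, $Y=0$, $r=a$ and $r'=b$. Here $W(Y)=B$, so (15) holds again. The rest of the proof covers both cases.

*The cost of the repair.* Apply Lemma 3 with
$$g_{ij}=c_{ij}+\gamma\varphi'\big((1-\eta)Y_{ij}+r_i\big),$$
and put $T=(1-\eta)Y+R\in\Pi$. Since $0\le R_{ij}\le r_i$, convexity gives
$$\varphi(T_{ij})\le(1-\eta)\varphi(Y_{ij})+R_{ij}\,\varphi'\big((1-\eta)Y_{ij}+r_i\big).$$
Hence $G(T)\le(1-\eta)G(Y)+\sum_{ij}g_{ij}r_ir'_j/\eta$.

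The weights $r'_j/\eta$ sum to one, and $\sum_j(1-\eta)Y_{ij}=a_i-r_i$. As $\varphi'$ is concave and increasing,
$$\sum_j\frac{r'_j}\eta\,\varphi'\big((1-\eta)Y_{ij}+r_i\big)\le\varphi'\Big(r_i+(a_i-r_i)\frac{\|r'\|_\infty}\eta\Big).$$
The argument on the right is at most $a_i$. When $\lambda<1/4$, (14) and $\|b\|_\infty\le\lambda$ also bound it by $5\lambda a_i+\frac54\lambda a_i$. In both cases it is at most $\zeta a_i$. Thus $G(T)\le W(Y)$, and (15) gives the stated bound.

*The budgets.* If $\lambda\ge1/4$, Lemma 3 with $p=\kappa^s-1$ gives $d_i(T)\le\kappa^s\le\rho^s$.

If $\lambda<1/4$, then by (14) any $2(\kappa^s-1)$ entries of $r'$ sum to at least $6\lambda\|a\|_\infty\ge\|r\|_\infty$. The second pass does not enlarge the support, so
$$d_i(T)\le k^s+(\kappa^s-2)+(2\kappa^s-1)<\rho^s.$$
The columns are bounded in the same way. ∎

*Proof of Theorem III.2.* Take $\gamma=0$ in Lemma 4. For every linear function $\ell$, some $T\in\mathcal D$ satisfies $\ell(T)\le\ell\big((1-\eta)X+\eta ab^\top\big)$. No hyperplane can therefore strictly separate $(1-\eta)X+\eta ab^\top$ from the compact convex set $\operatorname{conv}\mathcal D$. ∎

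### E. Proofs of Proposition III.5 and Theorem III.6

**Lemma 5 (cycles).** *Let $T\in\mathcal D$ and $T'\in\mathcal F(T)$. In polynomial time one can write $T'-T=\Delta_1+\dots+\Delta_N$ with $N\le mn$, so that every segment $[T,T+\Delta_p]$ lies in $\mathcal D$ and*
$$\sum_p\big(G(T)-G(T+\Delta_p)\big)\ge G(T)-G(T').$$

*Proof.* Direct each positive entry of $T'-T$ from its row to its column, and each negative entry from its column to its row. The absolute values form a circulation. Repeatedly subtract the largest possible multiple of a simple directed cycle. Each subtraction deletes an arc, so at most $mn$ are needed.

Each resulting matrix $\Delta_p$ has zero marginals, and its non-zero entries agree in sign with those of $T'-T$. Thus $T+\Delta_p$ lies entrywise between $T$ and $T'$, and belongs to $\mathcal F(T)$. The matrix $\Delta_p$ has at most one positive entry in each row and column. A new non-zero entry can occur only in an unsaturated row and an unsaturated column. The whole segment therefore lies in $\mathcal D$.

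For a convex function $f$ and increments $\delta_p$ of one sign,
$$f\Big(x+\sum_p\delta_p\Big)-f(x)\ge\sum_p\big(f(x+\delta_p)-f(x)\big).$$
Apply this to each entry of $G$ and sum. ∎

*Proof of Proposition III.5.* Any plan in $\mathcal D$ whose support contains $\operatorname{supp}(\hat T)$ is supported in $E(\hat T)$. This applies to all feasible plans near $\hat T$. It also applies to the midpoint of any segment $[\hat T,T']\subseteq\mathcal D$, so such a $T'$ belongs to $\mathcal F(\hat T)$. Hence $0$-stationarity implies local minimality and, for $q<1$, inequality (2) for these $T'$. Since $\mathcal D$ is a finite union of polytopes, these segments generate its Bouligand tangent cone.

Conversely, suppose that $\hat T$ is not $0$-stationary. Lemma 5 gives a segment $[\hat T,\hat T+\Delta]\subseteq\mathcal D$ with $G(\hat T+\Delta)<G(\hat T)$. By convexity, $\hat T$ is not a local minimizer, and $\langle\nabla G(\hat T),\Delta\rangle<0$ when $q<1$.

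For the last claim, put $\Delta=T'-\hat T$. We have $|\varphi'(s)-\varphi'(t)|\le|s-t|^{1-q}/(1-q)$ and $\sum|\Delta_{ij}|^{2-q}\le\sum|\Delta_{ij}|\le2$. For $\theta\in(0,1]$, it follows that
$$-\varepsilon\le G(\hat T+\theta\Delta)-G(\hat T)\le\theta\langle\nabla G(\hat T),\Delta\rangle+\frac{2\gamma}{1-q}\theta^{2-q}.$$
Take $\theta=\varepsilon^{1/(2-q)}$. ∎

*Proof of Theorem III.6.*

*The initial plan.* Lemma 1 gives $G(X)\le G^{\rm rel}+\varepsilon$ and $\omega(X)\le4\lambda$. By Lemma 4, $T^{(0)}\in\mathcal D$ and
$$G(T^{(0)})\le G^{\rm rel}+\varepsilon+\eta(B-G^{\rm rel})+10\lambda\gamma\sigma^{1-q}.$$
Applying (8) to each row of (4) gives
$$G^{\rm rel}\ge\min_\Pi\ell+\gamma\sum_ia_i\psi(a_i/\rho^s).$$
Since $\rho^s\le\rho^t$, we have $\lambda\rho^s\le\kappa$, and so $1\le\zeta\rho^s\le7\kappa$. By (7) and $\zeta a_i\le\sigma$,
$$B-G^{\rm rel}\le D+\gamma\sum_ia_i\big(\varphi'(\zeta a_i)-\psi(a_i/\rho^s)\big)\le D+\gamma\sigma^{1-q}\big(1+\log(7\kappa)\big).$$
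The right side is non-negative, $\eta\le4\lambda$, and $1+\log7+10/4<6$. This proves (6) for $k=0$.

*The descent.* Suppose that the algorithm stops at iteration $k$. Then every $T''\in\mathcal F(T^{(k)})$ satisfies
$$G(T'')\ge G(T')-\varepsilon/2\ge G(T^{(k)})-\varepsilon,$$
so the output is $\varepsilon$-stationary.

Otherwise, Lemma 5 gives $T^{(k)}+\Delta\in\mathcal D$ and $G(T^{(k)}+\Delta)<G(T^{(k)})-\varepsilon/(2mn)$. The next call to Solve does not enlarge the support. Therefore
$$T^{(k+1)}\in\mathcal D,\qquad G(T^{(k+1)})<G(T^{(k)})-\frac{\varepsilon}{4mn}.$$
This proves part 1. Since $G\ge G^\star$ on $\mathcal D$, it also proves the iteration bound of part 2.

If $\varepsilon=0$, each $G(T^{(k)})$ with $k\ge1$ is the minimum of $G$ over the plans supported in some set. There are finitely many such values, and the sequence decreases strictly. The algorithm therefore stops, and Proposition III.5 gives part 3.

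*Running time.* Let $\varphi_N$ be the piecewise linear interpolant of $\varphi$ on the grid $\{0,1/N,\dots,1\}$. On a grid interval $[x,x+1/N]$, the interpolation error lies between $0$ and
$$\int_x^{x+1/N}(s-x)\varphi''(s)\,ds\le\frac1N,$$
because $\varphi''(s)\le1/s$ on $(0,1]$. Replacing $\varphi$ by $\varphi_N$ turns (4) and every call to Solve into a linear program. It changes their objectives by at most $\gamma mn/N$.

We have $\lambda\ge2/n$ and $\|a\|_\infty\ge1/m$, so $\sigma\ge1/(mn)$ and $\gamma\le mn\Lambda$. A value of $N$ polynomial in $m$, $n$ and $\Lambda/\varepsilon$ thus suffices. All other steps are linear programs or elementary computations. Each new iterate is computed from a support set and the input, so bit lengths do not accumulate.

Values of $\varphi$ and $\varphi'$ affect only objectives and comparisons, never the feasibility of a plan. Computing them to polynomially many bits causes errors that are absorbed by tightening the tolerances by a constant factor. ∎

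### F. Proof of Theorem III.7

We use the gap hardness of vertex cover in cubic graphs [20]. There is a constant $\epsilon_0\in(0,1]$ for which the following task is NP-hard: given a cubic graph $(\mathcal V,\mathcal E)$ and an integer $k$, distinguish a minimum vertex cover of size at most $k$ from one of size greater than $(1+\epsilon_0)k$.

We may assume $|\mathcal V|/2\le k\le|\mathcal V|$, since the other cases are trivial. By taking $\rho$ disjoint copies, we may also assume that $\rho$ divides $k$. Put
$$c_0=\epsilon_0/1000,\qquad\delta=\frac h{5\rho}<\frac15.$$

*The instance.* We describe unnormalized masses, whose total on each side is $5k(1+\delta)$.

- There are $5k$ columns of mass $1+\delta$: one for each vertex, one for each edge, and the rest as fillers. This is possible because $|\mathcal V|+|\mathcal E|=\frac52|\mathcal V|\le5k$.
- Each column has a *partner* row of mass $1$.
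- There are also $k/\rho$ *hub* rows of mass $h=5\rho\delta$.

The cost is zero from a partner row to its own column, from a hub to a vertex column, and from the partner of a vertex to the column of an incident edge. All other costs equal $M$, a fixed positive integer such that
$$M\ge\gamma(6+\log\rho),\qquad\gamma\log(2\rho)\le\frac{M\epsilon_0}{120\rho}.$$

Here $\kappa^t=3$ and $\kappa^s=1+\lceil h/(1+\delta)\rceil\in[5h/6,\,h+1]$. The load therefore lies in the stated range. Since $D\le M$ and $\kappa\le\rho$, we have $\Lambda\le2M$. For $h=1$, both marginals are uniform.

*A small cover gives a cheap plan.* Take a vertex cover of size exactly $k$. Let each hub send $5\delta$ to each of $\rho$ cover vertices, so that every cover vertex is served once.

Divide the other $4k$ columns into groups of four, one group for each cover vertex. Place every edge in the group of a vertex that covers it, which is possible because the graph is cubic. The partner of a cover vertex sends $\delta$ to each column of its group and $1-4\delta$ to its own column. Every other partner row sends all its mass to its own column.

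All marginals are met. Rows have at most $\max\{\rho,5\}=\rho$ non-zero entries, and columns have two. After normalization, this feasible plan has linear cost
$$\ell_0=\frac{M\delta\,(4k-|\mathcal E|)}{5k(1+\delta)}.$$

*Without a small cover, every sparse plan is expensive.* Suppose that every cover has more than $(1+\epsilon_0)k$ vertices. Let $T$ be a plan with at most $(1+c_0)\rho$ non-zero entries per row. Let $K$ be the set of vertices whose columns receive mass from a hub. Then $|K|\le(1+\epsilon_0/4)k$. Adding one endpoint of each uncovered edge to $K$ gives a cover, so $K$ leaves more than $3\epsilon_0k/4$ edges uncovered.

Let $U$ consist of all columns except those of $K$ and of the edges covered by $K$. Then
$$|U|\ge4k-|\mathcal E|+\epsilon_0k/2.$$
Mass reaches $U$ at zero cost only from the partners of columns in $U$. These supply at most $|U|$, while $U$ requires $(1+\delta)|U|$. So at least $\delta|U|$ units are sent at cost $M$. After normalization,
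$$\ell(T)\ge\ell_0+\Gamma,\qquad\text{where }\ \Gamma=\frac{M\epsilon_0h}{60\rho}\ge\frac{M\epsilon_0\lambda}{180}.$$

*The regularizer does not close the gap.* By (8) and the monotonicity of $\psi$, every plan with at most $2\rho$ non-zero entries per row satisfies
$$\sum_ia_i\psi\Big(\frac{a_i}{2\rho}\Big)\le\Phi(T)\le\sum_ia_i\psi(a_i).$$
By (7), $\gamma\Phi$ varies over these plans by at most $\gamma\log(2\rho)\le\Gamma/2$.

If a cover of size $k$ exists, any plan $T$ as in the theorem therefore satisfies
$$\ell(T)\le\ell_0+\Gamma/2+2c_0\lambda M<\ell_0+\Gamma.$$
Comparing $\ell(T)$ with $\ell_0+\Gamma$ thus decides the gap problem. ∎
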